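# On Coding Efficiency for Flash Memories with Noisy Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flash memory block can be rewritten many times between two erase operations. With noiseless reads, the information recorded per cell grows without limit as the payload of each write goes to zero. We study this limit $C$ for memoryless read noise and vanishing error probability, when the decoder sees only the current, noisy content of the block. For binary cells, let $D_0$ and $D_1$ be the two Kullback–Leibler divergences between the read distributions, and let $\mathcal R=(1/D_0+1/D_1)^{-1}$. We prove that $\mathcal R\le C\le\min(D_0,D_1)$. This determines $C$ within a factor of two for every read channel, and exactly when either divergence is infinite. We then prove that the lower bound is asymptotically exact in two settings. If each binary cell is sensed $n$ times independently through a finite-alphabet channel with finite divergences, then $C=n\mathcal R+o(n)$. For $K$ equally spaced levels in a voltage window $A$ with Gaussian noise of variance $\sigma^2$, we have $C=(1+o(1))A^2/(4\sigma^2)$ nats as $A^2/(K\sigma^2)\to\infty$. For binary cells, the classical binning scheme attains asymptotically at most half of the Gaussian limit. On the erasure channel, binning gives a finite value although $C$ is infinite.

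## I. Introduction

A flash memory cell stores data as charge on a floating gate. Programming moves the state of a cell in one direction only. Moving it back requires erasing a whole block, and a block survives a limited number of erase operations. The total information that a device can record is therefore governed by how much can be recorded between two erase operations.

Between erase operations, the block is a write-once memory in the sense of Rivest and Shamir [1]. With noiseless reads, a binary cell can record $\ln(T+1)$ nats in $T$ rounds of writing [2], [3], and a $K$-level cell can record $\ln\binom{T+K-1}{K-1}$ nats [4].

Suppose that $l_t$ nats per cell are recorded in round $t$. Ma [5] introduced the payload and the coding efficiency,

$$p=\frac1T\sum_{t=1}^T l_t,\qquad c=\frac{\alpha}{K}\sum_{t=1}^T l_t,$$

where $\alpha$ is a cost constant. That paper shows that the two quantities trade off, and that $c$ can be made arbitrarily large by lowering $p$.

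This conclusion relies on noiseless reading. At a low payload each write changes very few cells, and read errors easily outnumber the changes. For noisy memories, Heegard [3] obtained achievable rates by applying Gelfand–Pinsker binning [6] in each round. Polar codes for this scheme appear in [7], [8], and a related noisy rewriting model is studied in [9]. To our knowledge, binning is the best general scheme in the literature, and the largest coding efficiency under read noise has not been determined.

In this paper, we show that the largest coding efficiency is governed by the resistor average $\mathcal R$ of the two divergences of the read channel. Johnson and Sinanović [10] proposed this quantity as a symmetric form of divergence. It appears here because our scheme pays for each recorded nat twice. It uses $1/D_0$ cells to make the nat readable, and $1/D_1$ cells to keep it readable while it is being overwritten. All other cells are passed to another copy of the scheme.

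We also prove two converse bounds. The first is within a factor of two of $\mathcal R$ for every binary-input channel. The second matches $\mathcal R$ up to lower-order terms for repeated reads and for Gaussian noise at high signal-to-noise ratio. Both hold for every block length and every number of rounds.

Section II gives the model and the coding theorems. Section III proves the upper bounds, and Section IV proves the lower bound. Section V discusses the payload and compares the results with binning. Section VI concludes the paper.

## II. Coding Theorems

A block has $N$ cells with states in $\{0,\dots,K-1\}$. As in [5], all cells start in state $K-1$, and programming can only decrease a state. In round $t=1,\dots,T$, a uniform message $M(t)$ arrives, independent of the earlier messages. The encoder chooses a state vector $X(t)\le X(t-1)$ as a function of $M(1),\dots,M(t)$.

Reading a cell in state $x$ gives a sample from a distribution $W_x$, with density $w_x$ relative to a common measure. Reads of different cells are independent given the states, and reading does not disturb the cells. The decoder knows $t$ and must recover $M(t)$ from a read $Y(t)$ of $X(t)$ alone.

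A number $C'$ is *achievable with $T$ rounds* if there are $T$-round codes of all lengths $N$ such that

$$\liminf_{N\to\infty}\frac1N\sum_t\ln|M(t)|\ge C'$$

and the error probability of every round tends to zero. Here $|M(t)|$ is the alphabet size of the message. Let $C$ be the supremum of the achievable numbers over all $T$. The largest coding efficiency is then $\alpha C/K$. All information is measured in nats, and $h$ denotes the binary entropy function.

For $K=2$, we assume $W_0\ne W_1$ and define

$$D_0=D(W_0\|W_1),\qquad D_1=D(W_1\|W_0),\qquad \mathcal R=\Big(\frac1{D_0}+\frac1{D_1}\Big)^{-1},$$

with the conventions $1/\infty=0$ and $1/0=\infty$.

**Theorem II.1.** *For binary cells and every memoryless read channel,*

$$\mathcal R\le C\le\min(D_0,D_1)\le 2\mathcal R .$$

*In particular, $C=\mathcal R$ if either divergence is infinite, and $C=\infty$ if and only if both are infinite.*

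For example, a Z-channel of either orientation with error probability $\delta$ has $C=\ln(1/\delta)$. An erasure channel has $C=\infty$ for every erasure probability below one.

**Theorem II.2.** *Let $W$ be a binary-input channel with a finite output alphabet and $D_0,D_1<\infty$. Suppose that a read consists of $n\ge2$ independent uses of $W$ on each cell. Then*

$$n\mathcal R\le C\le n\mathcal R+O(\sqrt{n\ln n}),$$

*where $\mathcal R$ and the implied constant depend only on $W$.*

**Theorem II.3.** *Let $K\ge2$ and $W_x=\mathcal N(x\Delta,\sigma^2)$ with $\Delta>0$. Put $A=(K-1)\Delta$ and $a=\sqrt{K-1}\,\Delta/\sigma$. If $a^2\ge2$, then*

$$\frac{A^2}{4\sigma^2}\le C\le\frac{A^2}{4\sigma^2}+(K-1)\Big(\ln a+\frac16\Big).$$

*The lower bound holds for every $a>0$.*

Since $A^2/(4\sigma^2)=(K-1)a^2/4$, the ratio of the two bounds tends to one as $a\to\infty$. This covers small noise with a fixed number of levels, and also many levels with a fixed spacing and noise.

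## III. Upper Bounds

We bound $\sum_t I(M(t);Y(t))$ for arbitrary $N$ and $T$. The upper bounds on $C$ then follow from Fano's inequality. Cells are binary until the last proof of this section.

For a random state vector $X$, let $Y_X$ be a read of $X$, let $P_X$ be the distribution of $Y_X$, and let $|X|$ be the number of ones. Put $Q=W_0^N$.

We append to every code a final round with a constant message and the all-zero state. The first and last states are then deterministic, and the numbers $d_t=\mathbb E|X(t-1)-X(t)|$ sum to $N$.

The first lemma is a one-sided form of the Wasserstein continuity of output entropy studied by Polyanskiy and Wu [11].

**Lemma III.1.** *Let $X\le S$ be random binary vectors, and let $D_1<\infty$. Then*

$$I(S;Y_S)-I(X;Y_X)\le D_1\,\mathbb E|S-X| .$$

*Proof.* Let $\Lambda=w_1/w_0$. The density of $P_X$ relative to $Q$ is

$$f(y)=\mathbb E\prod_{i:X_i=1}\Lambda(y_i),$$

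which is nondecreasing in each $\Lambda(y_i)$. A likelihood ratio is stochastically larger under $W_1$ than under $W_0$. Therefore

$$D(P_S\|Q)\overset{(a)}{\ge}\mathbb E\ln f(Y_S)\overset{(b)}{\ge}\mathbb E\ln f(Y_X)=D(P_X\|Q),$$

where (a) is Gibbs' inequality and (b) uses $S\ge X$. Now substitute $D(P_X\|Q)=D_1\mathbb E|X|-I(X;Y_X)$ and the same identity for $S$. ∎

**Theorem III.2.** *Every code for binary cells satisfies $\sum_t I(M(t);Y(t))\le N\min(D_0,D_1)$.*

*Proof.* Fix $t$ and write $M=M(t)$, $S=X(t-1)$ and $X=X(t)$. Suppose that $D_0<\infty$. Since $M$ is independent of $S$,

$$I(M;Y_X)\le I(M;Y_X|S)\le \mathbb E\sum_i D(W_{X_i}\|W_{S_i})=D_0d_t .$$

Next suppose that $D_1<\infty$. Conditioning on $M$ does not change the distribution of $S$, so Lemma III.1 gives

$$I(M;Y_X)=I(X;Y_X)-I(X;Y_X|M)\le I(X;Y_X)-I(S;Y_S)+D_1d_t .$$

Sum each inequality over $t$. In the second sum, the mutual informations on the right telescope to zero. ∎

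This proves the upper bound in Theorem II.1.

For a sharper bound, we show that the same cells cannot make both inequalities in this proof tight. Assume from now on that $D_0,D_1<\infty$. Put

$$\ell=\ln(w_1/w_0),\qquad \kappa=D_0/D_1 .$$

For $V\sim\mathrm{Bernoulli}(q)$ with read $Y$, let $I(q)=I(V;Y)$.

We say that the channel has *masking cost* $\beta\ge0$ if the following holds for every $q$. From $Y$, $q$ and independent randomness, one can generate a variable $\tilde Y$ with distribution $W_0$ such that

$$(1+\kappa)I(q)-\mathbb E[V\ell(\tilde Y)]\le(D_0+\beta)\,q. \tag{1}$$

Thus $\tilde Y$ looks like a read of a cell in state 0, while staying correlated with $V$.

We also give the reader some side information. Fix $\theta\in(0,1]$. Let $J_X$ be a random set containing each zero of $X$ independently with probability $1-\theta$, and no other cell. This sampling is independent of the read noise. Define

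$$\Psi(X)=I(X;Y_X,J_X).$$

**Lemma III.3.** *Suppose that the channel has masking cost $\beta$. Let $X\le S$ be random binary vectors and $d=\mathbb E|S-X|$. Then*

$$D(P_X\|P_S)+\kappa\big[\Psi(S)-\Psi(X)\big]\le d\,\Gamma,\qquad \Gamma=D_0+\beta+\kappa\Big(\theta D_1+\ln\frac1\theta\Big).$$

*Proof.* Write $Z=(S,X)$, $V=S-X$ and $J=J_X$. Let $X^\circ$ be the state that equals $S$ on $J$ and $X$ outside $J$. Let $Y$ be a read of $X^\circ$. For $i\in J$ we have $X_i=0$, so $Y_i$ is a read of $V_i$. Put

$$r=I(Z;Y_J\mid J,Y_{J^c}).$$

Given $J$, the coordinates of $Y_X$ in $J$ are pure noise. Hence

$$I(Z;Y|J)=I(Z;Y_X|J)+r,\qquad I(Z;J,Y)=\Psi(X)+r. \tag{2}$$

In the first step, we bound $\Psi(S)$. We have

$$
\begin{aligned}
\Psi(S)&=I(Z;Y_S)+I(Z;J_S|Y_S)\\
&\overset{(a)}{\le} I(Z;Y_S)+I(Z;J|Y_S)+d\ln(1/\theta)\\
&=I(Z;J)+I(Z;Y_S|J)+d\ln(1/\theta)\\
&\overset{(b)}{\le} I(Z;J)+I(Z;Y|J)+\theta dD_1+d\ln(1/\theta).
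\end{aligned}
$$

Step (a) applies Lemma III.1, conditionally on $Y_S$, to the channel that reports membership in the random set. For that channel, the divergence in the lemma is $\ln(1/\theta)$. Step (b) applies Lemma III.1 to $X^\circ\le S$, conditionally on $J$, and uses $\mathbb E|S-X^\circ|=\theta d$. By (2),

$$\Psi(S)-\Psi(X)\le r+d\big(\theta D_1+\ln(1/\theta)\big). \tag{3}$$

In the second step, we turn $Y$ into a vector $\tilde Y$ that is distributed as a read of $X$. Outside $J$, set $\tilde Y_i=Y_i$. Visit the cells $i\in J$ in increasing order. Let $\mathcal F_i$ consist of $J$, $Y_{J^c}$ and the $Y_j$ with $j\in J$, $j<i$. Put $q_i=\mathbb P(V_i=1|\mathcal F_i)$. Generate $\tilde Y_i$ from $Y_i$ by the masking rule for $q_i$, with fresh randomness.

Given $\mathcal F_i$, the previously generated $\tilde Y_j$ are independent of $(V_i,Y_i)$. So $\tilde Y_i$ has distribution $W_0$ given $\mathcal F_i$ and those $\tilde Y_j$. It follows that $(J,\tilde Y)$ has the same distribution as $(J,Y_X)$. Also, $Z\to(J,Y)\to\tilde Y$ is a Markov chain.

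The chain rule gives $r=\mathbb E\sum_{i\in J}I(q_i)$, and we have $\mathbb E\sum_{i\in J}q_i=(1-\theta)d$. Summing (1) therefore yields

$$(1+\kappa)r-\mathbb E\sum_{i\in J}V_i\ell(\tilde Y_i)\le(D_0+\beta)(1-\theta)d. \tag{4}$$

In the third step, we bound the divergence. Let $f_J$ and $g_J$ be the conditional densities of $Y_S$ and $Y_X$ given $J$, relative to $Q$. By data processing and the second step,

$$D(P_X\|P_S)\le\mathbb E\ln g_J(Y_X)-\mathbb E\ln f_J(\tilde Y). \tag{5}$$

The first expectation equals $D_1\mathbb E|X|-I(Z;Y_X|J)$.

For the second, note that $f_J(y)=\mathbb E[\exp\sum_iS_i\ell(y_i)\mid J]$. By Jensen's inequality, every distribution $\pi$ of $Z$ satisfies

$$\ln f_J(y)\ge\mathbb E_\pi\sum_iS_i\ell(y_i)-D(\pi\|P_{Z|J}).$$

Take $y=\tilde Y$, and let $\pi$ be the posterior of $Z$ given $(J,Y)$. By the Markov property, this is also its posterior given $(J,Y,\tilde Y)$. Hence

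$$
\begin{aligned}
\mathbb E\ln f_J(\tilde Y)&\ge\mathbb E\sum_iS_i\ell(\tilde Y_i)-I(Z;Y|J)\\
&=D_1\mathbb E|X|-\theta dD_0+\mathbb E\sum_{i\in J}V_i\ell(\tilde Y_i)-I(Z;Y_X|J)-r .
\end{aligned}
$$

The first three terms come, in order, from the cells with $X_i=1$, the cells outside $J$ with $V_i=1$, and the cells in $J$. The last two come from (2). Substituting into (5) and using (4), we get

$$D(P_X\|P_S)\le r+\theta dD_0-\mathbb E\sum_{i\in J}V_i\ell(\tilde Y_i)\le(D_0+\beta)d-\kappa r .$$

Adding $\kappa$ times (3) cancels $r$ and proves the lemma. ∎

**Theorem III.4.** *If the read channel has masking cost $\beta$, then every code and every $\theta\in(0,1]$ satisfy*

$$\frac1N\sum_tI(M(t);Y(t))\le\mathcal R+\frac{\beta+\kappa\big(\theta D_1+\ln(1/\theta)\big)}{1+\kappa}.$$

*Proof.* Use the notation of the proof of Theorem III.2, and let $X^m$ denote $X$ conditioned on $M=m$. We have

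$$I(M;Y_X)\le\mathbb E_m D(P_{X^m}\|P_S)$$

and

$$I(M;Y_X)\le I(M;Y_X,J_X)=\Psi(X)-\mathbb E_m\Psi(X^m).$$

Add $\kappa$ times the second inequality to the first. Apply Lemma III.3 for each $m$, again using the independence of $S$ and $M$. This gives

$$(1+\kappa)I(M;Y_X)\le\kappa\big[\Psi(X)-\Psi(S)\big]+d_t\Gamma .$$

The terms in $\Psi$ telescope to zero over $t$. Finally, $D_0/(1+\kappa)=\mathcal R$. ∎

It remains to find masking rules. The Gaussian rule is the innovations coupling, which is also known as Föllmer's drift [12].

**Lemma III.5.** *The channel $W_0=\mathcal N(0,1)$, $W_1=\mathcal N(a,1)$ has masking cost $0$.*

*Proof.* Here $D_0=D_1=a^2/2$, $\kappa=1$ and $\ell(y)=ay-a^2/2$. For $0\le s\le1$, let $\xi_s$ be $sY$ plus an independent Brownian bridge. Then $\xi_1=Y$, and $\xi_s-aVs$ is a standard Brownian motion independent of $V$. Let $\pi_s=\mathbb E[V\mid\xi_u,\,u\le s]$.

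We use two classical facts. The innovations theorem [13] states that $\xi_s-a\int_0^s\pi_u\,du$ is a standard Brownian motion. Duncan's theorem [14] states that

$$I(V;\xi)=\frac{a^2}2\int_0^1\mathbb E(V-\pi_s)^2ds=\frac{a^2}2\Big(q-\int_0^1\mathbb E\pi_s^2\,ds\Big).$$

The left side equals $I(q)$, because the bridge is independent of $(V,Y)$.

Set $\tilde Y=Y-a\int_0^1\pi_s\,ds$. This variable has distribution $W_0$, and

$$\mathbb E[V\ell(\tilde Y)]=\frac{a^2q}2-a^2\int_0^1\mathbb E\pi_s^2\,ds=2I(q)-\frac{a^2q}2 .$$

So (1) holds with equality and $\beta=0$. ∎

**Lemma III.6.** *Under the assumptions of Theorem II.2, the channel $W^n$ has masking cost $O(\sqrt{n\ln n})$.*

*Proof.* In this proof, $\ell$, $D_0$ and $D_1$ refer to one use of $W$, and $I(q)$ refers to $W^n$. Let $B=\max|\ell|$, $\ell_k(y)=\sum_{j\le k}\ell(y_j)$ and $u=2B\sqrt{n\ln n}+\ln n$.

The case $q=0$ is trivial. Otherwise, let $k$ be the largest integer in $[0,n]$ with $kD_1+u\le\ln(1/q)$, or $k=0$ if there is none. Then

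$$I(q)\le\min\{qnD_1,\,h(q)\}\le q\,(kD_1+D_1+u+1). \tag{6}$$

Form $Y'$ by keeping the first $k$ coordinates of $Y$ and replacing the others with fresh samples from $W_0$. The density of $Y'$ relative to $W_0^n$ is $\mu=1-q+qe^{\ell_k}$. With probability $(1-1/\mu(Y'))_+$, replace $Y'$ by an independent sample whose density is proportional to $(1-\mu)_+$. Call the result $\tilde Y$. Its density is $\min(\mu,1)+(1-\mu)_+=1$, as required.

If $k=0$, this last replacement never occurs. If $k\ge1$, its probability given $Y'$ is at most $qe^{\ell_k(Y')}$. This is at most $1/n$ unless $\ell_k(Y')>kD_1+2B\sqrt{n\ln n}$. Given $V=1$, the latter event has probability at most $1/n$ by Hoeffding's inequality. A replacement changes $\ell_n$ by at most $2nB$, so

$$\mathbb E[V\ell_n(\tilde Y)]\ge q\big(kD_1-(n-k)D_0-4B\big). \tag{7}$$

Combine (6) and (7), using $(1+\kappa)D_1=D_0+D_1$. The terms in $k$ cancel, and

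$$(1+\kappa)I(q)-\mathbb E[V\ell_n(\tilde Y)]\le q\big[nD_0+(1+\kappa)(D_1+u+1)+4B\big].$$

This is (1) for $W^n$. ∎

*Proof of the upper bound in Theorem II.2.* Apply Theorem III.4 to $W^n$, with Lemma III.6 and $\theta=1/n$. ∎

*Proof of the upper bound in Theorem II.3.* For the binary channel of Lemma III.5, take $\theta=2/a^2$ in Theorem III.4. The bound per cell is

$$\frac{a^2}4+\frac12\Big(1+\ln\frac{a^2}2\Big)\le\frac{a^2}4+\ln a+\frac16. \tag{8}$$

Now represent a $K$-level cell in state $x$ by $K-1$ binary cells, of which the first $x$ are in state 1. Decreasing $x$ only decreases these cells. Read them through the channel of Lemma III.5, add the reads, and multiply by $\sigma/\sqrt{K-1}$. The result has distribution $\mathcal N(x\Delta,\sigma^2)$. Every code for $N$ cells with $K$ levels is thus a code for $(K-1)N$ binary cells, and (8) applies to it. ∎

## IV. Achievable Lower Bound using Nested Random Codes

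In this section we prove $C\ge\mathcal R$ for binary cells. The lower bound in Theorem II.2 follows because divergences add over independent reads. The lower bound in Theorem II.3 follows by using only the states $0$ and $K-1$.

The construction improves a given code. We divide the block into segments and run the given code on one segment after another. Additional messages are recorded in the choice of the cells that form each segment. The decoder finds the active segment with the help of a few marker cells. The segments form a superposition code [15], and the markers use the sparse signalling of capacity per unit cost [16].

For $x\in\{0,1\}$ and $0<\lambda<1$, define

$$G_x(\lambda)=D\big(W_x\,\|\,\lambda W_x+(1-\lambda)W_{1-x}\big).$$

We have $0<G_x(\lambda)\le\ln(1/\lambda)$. By convexity and lower semicontinuity of divergence, $G_x(\lambda)$ increases to $D_x$ as $\lambda$ decreases to zero.

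**Lemma IV.1.** *Fix $x$, $\lambda$ and $\gamma<G_x(\lambda)$. Consider $k$ disjoint pools of cells with fixed states, each having at most a fraction $\lambda$ of its cells in state $x$. A candidate selects one cell from each pool. There are at most $e^{k\gamma}$ candidates. The true candidate selects only cells in state $x$. Every other candidate selects its cells independently and uniformly.*

*Then a rule depending only on the candidates and the reads identifies the true candidate with probability tending to one as $k\to\infty$. The convergence is uniform over the states.*

*Proof.* Let $v=w_x/(\lambda w_x+(1-\lambda)w_{1-x})$. Score each candidate by the sum of $\ln v$ over its reads, and choose the highest score. Fix $\gamma'$ with $\gamma<\gamma'<G_x(\lambda)$. By the law of large numbers, the true score exceeds $k\gamma'$ with probability tending to one.

The function $v$ has mean one under $\lambda W_x+(1-\lambda)W_{1-x}$. It has mean at least one under $W_x$, by Jensen's inequality. So its mean is at most one under every mixture that gives $W_x$ weight at most $\lambda$.

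The reads of a false candidate are independent samples from such mixtures. By Markov's inequality, its score reaches $k\gamma'$ with probability at most $e^{-k\gamma'}$. The union bound completes the proof. ∎

**Lemma IV.2.** *Let $L$ be a positive integer. Suppose that $0<\rho<G_x(1/2)$ and $\rho<\gamma_x<G_x(1/(2L))$ for $x=0,1$. If $C'$ is achievable with $T'$ rounds, then*

$$C'+\frac\rho4\Big(1-\frac{C'}{\gamma_0}-\frac{C'}{\gamma_1}\Big)$$

*is achievable with $L+4LT'$ rounds.*

*Proof.* Arrange the cells in $n$ rows of $4L$ cells, leaving fewer than $4L$ cells unused. We call the given code the inner code. There are $L$ additional messages $m_1,\dots,m_L$, each with $\lfloor e^{\rho n}\rfloor$ values.

*Labels.* The cells of each row receive the labels $1,\dots,4L$ as follows. For each $i\le L$ and each prefix $(m_1,\dots,m_i)$, consider the cells of the row that the shorter prefixes have left unlabelled. We call them *pool $i$*. Choose an ordered pair of distinct cells of this pool uniformly, and label them $i$ and $4L+1-i$. Each row and each prefix uses fresh randomness. After $L$ steps, give the remaining cells the labels $L+1,\dots,3L$ from left to right.

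Pool $i$ is determined by $m_1,\dots,m_{i-1}$. It consists of the labels $i,\dots,4L+1-i$, so its size is $4L+2-2i>2L$.

*Segment $b$* is the set of $n$ cells with label $b$, ordered by row. It is determined by $m_1,\dots,m_{j(b)}$, where

$$j(b)=\min\{b,\;L,\;4L+1-b\}.$$

Put $k_x=\lceil\rho n/\gamma_x\rceil$. The *marker* of segment $b$ consists of its first $k_0$ cells if $b\le L$, and its first $k_1$ cells if $b>3L$. The other segments have no marker.

*Encoding.* There are $4L$ phases. Throughout phase $b$, all earlier segments are in state 0 and all later segments are in state 1. To maintain this, the first write of a phase also programs all remaining cells of the preceding segment.

If $b\le L$, phase $b$ begins with one round that records $m_b$. This message determines segment $b$, and the encoder programs its marker to 0. If $b>3L$, the marker stays in state 1 during the whole phase.

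In every phase, the encoder runs the inner code for $T'$ rounds on the cells of segment $b$ outside the marker. These cells are all in state 1 when the inner code starts. No state ever increases, and no write depends on a future message.

*Decoding.* In each round of phase $b$, the decoder recovers $m_1,\dots,m_{j(b)}$ in order. Suppose that it has recovered $m_1,\dots,m_{i-1}$, so that it knows pool $i$ in every row.

For the analysis, condition on all the messages and on the labels chosen by the true prefixes. This fixes the states of the cells. The cells proposed by each false value of $m_i$ are still independent and uniform in their pools.

First let $b\le2L$. Each value of $m_i$ proposes a candidate for segment $i$, and we apply Lemma IV.1 with $x=0$. In pool $i$, only the labels $i,\dots,b$ can be in state 0. They form a fraction

$$\frac{b-i+1}{4L+2-2i}\le\frac12$$

of the pool. There are two cases.

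- If $i<b$, the true segment $i$ is entirely in state 0. We use all $n$ rows, with $\lambda=1/2$ and $\gamma=\rho$.
- If $i=b$, the true marker is in state 0, and the fraction is less than $1/(2L)$. We use the first $k_0$ rows, with $\lambda=1/(2L)$ and $\gamma=\gamma_0$.

Now let $b>2L$, and put $b'=4L+1-b\le2L$. Each value of $m_i$ proposes a candidate for segment $4L+1-i$, and we apply Lemma IV.1 with $x=1$. In pool $i$, only the $b'-i+1$ labels $b,\dots,4L+1-i$ can be in state 1. They again form at most half of the pool.

- If $i<b'$, the true segment $4L+1-i$ is entirely in state 1. We use all $n$ rows, with $\lambda=1/2$ and $\gamma=\rho$.
- If $i=b'$, the true marker is in state 1, and the fraction is less than $1/(2L)$. We use the first $k_1$ rows, with $\lambda=1/(2L)$ and $\gamma=\gamma_1$.

The decoder now knows segment $b$. In the round that records $m_b$, it outputs $m_b$. In the other rounds, it applies the inner decoder to the reads of the segment outside the marker.

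The number of tests does not depend on $n$, and the lengths of the inner codes grow linearly in $n$. So the total error probability, averaged over the random labels, tends to zero. We fix labels that are at least as good as the average.

*Rate.* The recorded information is at least

$$L\rho n+C'(4Ln-Lk_0-Lk_1)-o(n).$$

Dividing by $4Ln$ proves the lemma. ∎

**Theorem IV.3.** *Let $L,\rho,\gamma_0,\gamma_1$ be as in Lemma IV.2, and put $\gamma^*=(1/\gamma_0+1/\gamma_1)^{-1}$. For every integer $k\ge0$, the number*

$$\gamma^*\Big[1-\Big(1-\frac{\rho}{4\gamma^*}\Big)^k\Big]$$

*is achievable with at most $(5L)^k$ rounds. Consequently, $C\ge\mathcal R$.*

*Proof.* Zero is achievable with one round. Each use of Lemma IV.2 multiplies $\gamma^*-C'$ by $1-\rho/(4\gamma^*)\in(0,1)$, and multiplies the number of rounds by at most $5L$. This proves the first claim, and hence $C\ge\gamma^*$. Now let $L\to\infty$ and $\gamma_x\to D_x$. ∎

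This completes the proofs of Theorems II.1–II.3.

The encoder of this scheme does not have to store old messages. The ones it needs in a round are among those recovered by the decoder of the preceding round, at every depth of the nesting. One noisy read before each write therefore suffices, and the error probability still tends to zero.

## V. Coding Efficiency and Payload under Read Noise

Let $c(p)$ be the supremum of the achievable coding efficiencies with payload at least $p$. As $p$ decreases to zero, $c(p)$ increases to $\alpha C/K$. For binary cells, Theorem II.1 shows that the unbounded efficiency found in [5] survives read noise exactly when $D_0=D_1=\infty$. Otherwise the tradeoff saturates. Letting $T$ grow with $N$, as in the scheme of [5], does not avoid this, because Theorem III.2 holds for all $N$ and $T$.

We now compare $C$ with Heegard's binning rates for binary cells. Let $C_{\rm bin}$ be the supremum of

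$$\sum_t\big[I(U_t;Y_t)-I(U_t;X_{t-1})\big]_+ .$$

The supremum is over all $T$, all single-letter variables $1=X_0\ge X_1\ge\dots\ge X_T$, and all auxiliary variables $U_t$. Here $Y_t$ is a read of $X_t$.

**Theorem V.1.** *Let $\epsilon=\int\min(w_0,w_1)>0$. Then $C_{\rm bin}\le1+\ln(1+1/\epsilon)$.*

*Proof.* Consider one round, with variables $X\le S$, $U$ and $Y$. Let $s=\mathbb P(S=1)$ and $x=\mathbb P(X=1)$. Let $s_U$ and $x_U$ be the same probabilities given $U$.

The read channel is a degraded version of the erasure channel with erasure probability $\epsilon$. So $I(U;Y)\le(1-\epsilon)I(U;X)$, and

$$I(U;Y)-I(U;S)\le(1-\epsilon)[h(x)-h(s)]+\mathbb E\,\phi_U,$$

where $\phi_U=(1-\epsilon)[h(s_U)-h(x_U)]-\epsilon D(s_U\|s)$ and $D(s_U\|s)$ is the binary divergence.

If $s\in\{0,1\}$, then $\phi_U\le0$. Otherwise, write $x_U=(1-\lambda)s_U$ with $\lambda\in[0,1]$, and put $z=(1-s)^\epsilon$. Then

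$$
\begin{aligned}
\phi_U&\overset{(a)}{\le}\lambda\big[(1-\epsilon)h(s_U)-\epsilon D(s_U\|s)\big]\\
&\overset{(b)}{\le}\lambda\big[h(s_U)+(1-s_U)\ln z\big]\\
&\overset{(c)}{\le}-\lambda s_U\ln(1-z).
\end{aligned}
$$

Step (a) uses the concavity of $h$ and the nonnegativity of divergence. Step (b) expands the divergence and drops the term $\epsilon s_U\ln s\le0$. Step (c) is Gibbs' inequality.

The function $\psi(s)=-\ln(1-(1-s)^\epsilon)$ is decreasing, and $\mathbb E[\lambda s_U]=s-x$. Hence

$$I(U;Y)-I(U;S)\le(1-\epsilon)[h(x)-h(s)]+\int_x^s\psi .$$

Taking $U$ constant shows that the right side is nonnegative, so it also bounds the positive part. Append a round that ends in state 0, and sum over the rounds. The entropy terms cancel, leaving

$$C_{\rm bin}\le\int_0^1\psi=\sum_{k\ge1}\frac1{k(1+k\epsilon)}\le1+\ln(1+1/\epsilon).\qquad∎$$

We apply these bounds to four read channels.

*Gaussian noise.* For binary cells, $\ln(1/\epsilon)=a^2/8+O(\ln a)$ as $a\to\infty$. Thus $C_{\rm bin}\le a^2/8+O(\ln a)$, whereas $C=a^2/4+O(\ln a)$.

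*Repeated reads.* In the setting of Theorem II.2, $n^{-1}\ln(1/\epsilon)$ tends to the Chernoff information [17], which is the maximum over $s\in[0,1]$ of $-\ln\sum_y w_0^{1-s}w_1^s$. This function is strictly concave. Its tangents at the endpoints are $sD_0$ and $(1-s)D_1$, and they cross at height $\mathcal R$. The Chernoff information is therefore strictly less than $\mathcal R$, and binning loses a constant fraction of $C$ for large $n$.

*Erasures.* For erasure probability $\epsilon\in(0,1)$, $C_{\rm bin}$ is finite and $C$ is infinite. Here $G_x(\lambda)=(1-\epsilon)\ln(1/\lambda)$. In Theorem IV.3, take $L\ge2$, $\rho=(1-\epsilon)/2$, $\gamma_x=(1-\epsilon)\ln L$ and $k=\lceil4\ln L\rceil$. The code records at least $\frac14(1-\epsilon)\ln L$ nats per cell in $\exp(O(\ln^2L))$ rounds. So

$$c(p)=\Omega\big(\sqrt{\ln(1/p)}\big)\quad\text{as }p\to0 .$$

*Symmetric errors.* Consider the binary symmetric channel with crossover probability $\delta$. Binning with $U_t=X_t$ and the noiseless optimal distribution achieves at least $\ln(T+1)-Th(\delta)$. Taking $T=\lfloor1/h(\delta)\rfloor$ gives $(1-o(1))\ln(1/\delta)$ as $\delta\to0$. This matches $\min(D_0,D_1)=2\mathcal R$ to first order. So the factor two in Theorem II.1 cannot be reduced over the class of all channels.

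## VI. Conclusion

For binary cells with memoryless read noise, the resistor average of the two read divergences gives the largest coding efficiency within a factor of two. It gives the exact value when either divergence is infinite. It also gives the leading term for repeated reads, and for multilevel cells with Gaussian noise at high signal-to-noise ratio.

We have not found the exact value of $C$ at a fixed noise level when both divergences are finite. In particular, we do not know whether the logarithmic term in Theorem II.3 can be removed. For erasures, the growth of $c(p)$ remains open between the order $\sqrt{\ln(1/p)}$ and the noiseless order $\ln(1/p)$. Our codes are random and use very many rounds, so explicit codes with the same efficiency at larger payloads are also an open problem.
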